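\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}

\begin{document}

\title{A queueing system with on-demand servers:\\ an elementary proof of the local stability conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a queueing system in which servers are invited on demand by a feedback rule, may stay on after a service, and, like the customers, may abandon. Away from a reflecting boundary, its fluid limits obey a piecewise linear differential equation in $\mathbb{R}^3$. Nguyen and Stolyar showed that, under either of two conditions on the parameters, this equation has a common quadratic Lyapunov function and is exponentially stable. Their argument combines a spectral criterion for matrices with rank-one difference and a computer-assisted calculation.

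We prove their theorem by writing the Lyapunov function down. It is a sum of three squares plus a small correction, and checking it comes down to the triangle inequality. The proof uses no eigenvalues and no existence theorem for Lyapunov functions. It also yields a single, weaker sufficient condition. Stability in the presence of the boundary is not treated.
\end{abstract}

\section{Introduction}\label{intro}

Suppose that a service system has no fixed staff, and instead invites servers, or \textit{agents}, as they are needed. An agent takes a random time to respond, and may or may not stay after finishing a service. Both customers and agents can lose patience while they wait. The controller observes the queues and adjusts the number of outstanding invitations, trying to keep both queues short.

A feedback rule for this problem was analyzed by Pang and Stolyar \cite{PS}, with agents who serve once and with no abandonment. Nguyen and Stolyar added returning agents in \cite{NS1} and abandonment in \cite{NS2}. In the last model, fluid limits away from a reflecting boundary satisfy $u'=A_1u$ when agents are waiting and $u'=A_2u$ when customers are waiting, for two $3\times3$ matrices $A_1,A_2$. The main result of \cite{NS2}, Theorem 2 there, gives two conditions, each of which guarantees that these two linear systems have a common quadratic Lyapunov function.

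The proof in \cite{NS2}, which follows the method of \cite{NS1}, is the only earlier one known to us. It rests on a theorem of Shorten and Narendra \cite{SN}: two stable matrices with rank-one difference have a common quadratic Lyapunov function exactly when their product has no negative real eigenvalue. That theorem was obtained from the Kalman--Yakubovich--Popov lemma; King and Nathanson \cite{KN} state it in this generality and prove it by convex analysis and the theory of moments. To apply it, Nguyen and Stolyar verify the Hurwitz criterion for both matrices, invert $A_1$ by computer algebra, and expand $\det(A_1^{-1}+\tau A_2)$. They then regroup the resulting 22 terms once for each of their conditions. The Lyapunov function itself is not exhibited. (For another use of such functions in queueing, see Dieker and Gao \cite{DG}.)

The \textbf{main result} of this paper is a short direct proof of the same theorem (Theorem \ref{thm1} below), for the full range of parameters and with none of these tools. We take a weighted sum of three squares, in which one weight is set by a free length $\ell$. Its derivative along either linear system involves only two variables, and is negative definite in them exactly when $\ell$ forms a triangle with two lengths attached to that system. So one $\ell$ serves both systems when the four lengths are the sides of a quadrilateral: take $\ell$ to be a diagonal. The conditions of \cite{NS2} provide such a quadrilateral. As a by-product we obtain one condition that covers both of theirs (Theorem \ref{thm2}).

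Two of the ingredients are classical. Our third square is that of a linear combination of the state which satisfies a first-order equation driven by a single coordinate; this device comes from Luenberger's observers \cite{Lu}. Making an energy strictly decreasing by adding a small cross term is usually associated with Chetaev; see \cite{MM} for constructions of this kind.

\medskip
\textbf{Paper organization}. Section \ref{background} contains the definitions we need, and section \ref{model} recalls the model. The results are stated in section \ref{results} and proved in sections \ref{proof1} and \ref{proof2}. Section \ref{example} works out an example, and section \ref{discussion} comments on what is left open.

\medskip
\textbf{Basic notation}: $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$. A prime denotes the time derivative, and $\|\cdot\|$ is the Euclidean norm. Three (respectively, four) positive numbers \textit{form a triangle} (respectively, a \textit{quadrilateral}) if each is strictly less than the sum of the others.

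\medskip
\textbf{Abbreviations}: \textit{CQLF} stands for \textit{common quadratic Lyapunov function}.

\section{Switched linear systems and CQLF}\label{background}

Let $A_1,A_2$ be real $n\times n$ matrices. We refer to the linear system $u'=A_iu$, considered on all of $\mathbb{R}^n$, as \textit{mode} $i$. A \textit{CQLF} is a positive definite quadratic form $V$ whose derivative $V'(u)=\nabla V(u)\cdot A_iu$ is negative definite in each mode.

If $V$ is a CQLF, then $V'\le-2\kappa V$ in both modes for some $\kappa>0$, because any two positive definite forms are comparable. Hence $e^{2\kappa t}V(u(t))$ is non-increasing along every differentiable path with $u'(t)\in\{A_1u(t),A_2u(t)\}$ for all $t$. It follows that
\[
\|u(t)\|\le Ke^{-\kappa t}\|u(0)\|,\qquad t\ge0,
\]
with $K$ independent of the path. This property is called \textit{exponential stability}.

\section{Model and algorithm}\label{model}

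In the model of \cite{NS2}, customers arrive in a Poisson stream, and each pending invitation is accepted at rate $\beta$. A waiting customer and a waiting agent are matched at once, and their service ends at rate $\mu$. The agent then stays with probability $\alpha$. Waiting customers abandon at rate $\delta$, and waiting agents at rate $\theta$. Let $X$ be the number of pending invitations, and $Y$ the agent queue length minus the customer queue length. The algorithm has two gains, $\gamma$ and $\epsilon$, and roughly speaking sets $\Delta X=-\gamma\Delta Y-\epsilon Y\Delta t$, subject to $X\ge0$. Throughout the paper,
\begin{equation}\label{range}
\beta,\mu,\gamma,\epsilon>0,\qquad \delta,\theta\ge0,\qquad 0\le\alpha<1.
\end{equation}

Let $x,y,v$ be the centered fluid limits of $X$, $Y$ and the number of agents present, as the arrival rate grows. For the stylized version of the algorithm, Theorem 1 of \cite{NS2} shows that, away from the boundary corresponding to $X=0$,
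\begin{equation}\label{system}
\begin{cases}
x'=-\gamma y'-\epsilon y,\\
y'=\beta x+\alpha\mu(v-y^+)+\delta y^--\theta y^+,\\
v'=\beta x-(1-\alpha)\mu(v-y^+)-\theta y^+.
\end{cases}
\end{equation}
This limit theorem is only motivation here; our object is the equation (\ref{system}) on $\mathbb{R}^3$. Convergence of all its solutions to the origin is what \cite{NS2} calls \textit{local stability}. Mode 1 of (\ref{system}) is obtained by substituting $(y^+,y^-)=(y,0)$, and mode 2 by substituting $(y^+,y^-)=(0,-y)$.

\section{Main results}\label{results}

\begin{thm}[Nguyen and Stolyar {\cite[Theorem 2]{NS2}}]\label{thm1}
Assume \eqref{range}, and that either
\begin{equation}\label{cond1}
\gamma>\max\left\{\frac{\alpha\mu-\delta}{\beta},\ \sqrt{\frac{(2-\alpha)\epsilon\mu+\alpha\epsilon\delta}{\beta\mu}}\right\}
\end{equation}
or
\begin{equation}\label{cond2}
\gamma>\max\left\{\frac{\alpha\mu-\delta+\sqrt{(\alpha\mu-\delta)^2+4\alpha\mu^2}}{2\beta},\ \sqrt{\max\left\{\frac{\alpha\epsilon(\delta-\mu)}{\beta\mu},0\right\}}\right\}.
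\end{equation}
Then the system \eqref{system} has a CQLF and is exponentially stable.
\end{thm}

The same construction gives somewhat more.

\begin{thm}\label{thm2}
Assume \eqref{range}. The conclusion of Theorem \ref{thm1} holds if
\begin{equation}\label{cond3}
\gamma>\frac{\alpha\mu-\delta}{\beta}\quad\text{and}\quad
\alpha|\mu-\delta|<(\beta\gamma+\theta)\max\left\{4,\ \frac{\mu(\beta\gamma+(1-\alpha)\delta)}{\beta\epsilon}\right\}.
\end{equation}
Each of \eqref{cond1} and \eqref{cond2} implies \eqref{cond3}.
\end{thm}

When customers do not abandon, the first inequality in (\ref{cond3}) implies the second.

\begin{cor}\label{cor1}
Assume \eqref{range}. If $\delta=0$ and $\gamma>\alpha\mu/\beta$, then the system \eqref{system} has a CQLF and is exponentially stable, for every $\epsilon>0$.
\end{cor}

In \cite[Corollary 9]{NS2} this threshold for $\gamma$ is obtained under the additional assumption $\epsilon\le\alpha^2\mu^2/((2-\alpha)\beta)$.

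\section{Proof of Theorem \ref{thm1}}\label{proof1}

By section \ref{background}, we only have to produce a CQLF. Put
\[
k=\beta\epsilon,\qquad a=\beta\gamma+\theta,\qquad b=\beta\gamma+\delta-\alpha\mu,\qquad d=\beta\gamma+(1-\alpha)\delta,
\]
so that $a,d\ge\beta\gamma>0$ and $d-b=\alpha(\mu-\delta)$. We use the coordinates $(p,y,s)$ on $\mathbb{R}^3$, where $p=\beta(x+\gamma y)$ and $s=v-y$. Mode $i$ then reads
\begin{equation}\label{modes}
p'=-ky,\qquad y'=p+\alpha\mu s-b_iy,\qquad s'=-\mu s-\rho_iy,
\end{equation}
where $(b_1,\rho_1)=(a,0)$ and $(b_2,\rho_2)=(b,\mu-\delta)$. Let $d_i=b_i+\alpha\rho_i$, that is, $d_1=a$ and $d_2=d$. For a parameter $\nu>0$, define
\begin{equation}\label{BD}
B_i=b_i+\mu-\nu,\qquad D_i=\frac{\mu d_i}{\nu}-\frac{k(\mu-\nu)}{\nu^2},\qquad i=1,2.
\end{equation}

\begin{lem}\label{lem1}
Suppose that, for some $\nu>0$, the numbers \eqref{BD} are positive and their four square roots form a quadrilateral. Then the system \eqref{system} has a CQLF.
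\end{lem}

\begin{proof}
By hypothesis, $\max_i|\sqrt{B_i}-\sqrt{D_i}|<\min_i(\sqrt{B_i}+\sqrt{D_i})$. Fix $\ell$ strictly between these two numbers. Then $\ell,\sqrt{B_i},\sqrt{D_i}$ form a triangle for both $i$. We claim that, for small $\eta>0$, a CQLF is given by
\begin{equation}\label{V}
V=E+\eta(s^2-py),\qquad E=y^2+\frac{\mu p^2}{\nu k}+\frac{w^2}{\nu\ell^2},\qquad w=\alpha\mu s+(\mu-\nu)\Big(y-\frac p\nu\Big).
\end{equation}

The variable $w$ is chosen so that $p$ and $s$ cancel in $w'+\nu w$. Indeed, (\ref{modes}) gives
\begin{gather*}
y'=\frac\mu\nu\,p+w-B_iy,\\
w'+\nu w=\Big[-\mu(d_i-b_i)+(\mu-\nu)\Big(\nu-b_i+\frac k\nu\Big)\Big]y=\nu(B_i-D_i)y.
\end{gather*}
The terms in $py$ therefore cancel in $E'$, leaving
\[
-\tfrac12E'=B_iy^2-\frac{\ell^2+B_i-D_i}{\ell^2}\,yw+\frac{w^2}{\ell^2}.
\]
By the law of cosines in our triangle, $|\ell^2+B_i-D_i|<2\ell\sqrt{B_i}$. So this form is positive definite in $(y,w)$.

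The correction in (\ref{V}) takes care of $p$ and $s$. We have
\[
(s^2-py)'=-2\mu s^2-\frac\mu\nu\,p^2+\big[ky^2-2\rho_isy+B_ipy-pw\big],
\]
and every term in the bracket contains $y$ or $w$. Using Young's inequality, we can thus find $c,C>0$ such that, in both modes,
\[
E'\le-c(y^2+w^2),\qquad (s^2-py)'\le-c(p^2+s^2)+C(y^2+w^2).
\]
Hence $V'$ is negative definite in $(p,y,s)$ if $0<\eta<c/C$. Finally, $V\ge y^2-\eta py+\mu p^2/(\nu k)+\eta s^2$, which is positive definite if also $\eta^2<4\mu/(\nu k)$.
\end{proof}

It remains to choose $\nu$.

\begin{lem}\label{lem2}
Let $\tau\ge0$ and $\sigma=2\tau+b-d$. If
\begin{equation}\label{key}
b>0,\qquad ab+\mu\sigma>\tau^2,\qquad \mu ad>k\sigma,
\end{equation}
then the hypothesis of Lemma \ref{lem1} holds.
\end{lem}

\begin{proof}
Let $L=a+b+2\tau=a+d+\sigma>0$, and take $\nu=\mu(a+d)/L$, so that $\mu-\nu=\mu\sigma/L$. Substituting in (\ref{BD}),
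\[
B_i=\frac{(b_i+\tau)^2+[ab+\mu\sigma-\tau^2]}{L},\qquad
D_i=L\,\frac{d_i^2+[ad-k\sigma/\mu]}{(a+d)^2}.
\]
Both square brackets are positive by (\ref{key}). Thus $\sqrt{B_i}>(b_i+\tau)/\sqrt L$ and $\sqrt{D_i}>\sqrt L\,d_i/(a+d)$, and summing over $i$ gives
\[
\sqrt{B_1}+\sqrt{B_2}>\sqrt L,\qquad \sqrt{D_1}+\sqrt{D_2}>\sqrt L.
\]
On the other hand, $|B_1-B_2|=|a-b|<L$ and $|D_1-D_2|=L|a-d|/(a+d)<L$, so
\[
|\sqrt{B_1}-\sqrt{B_2}|<\sqrt L,\qquad |\sqrt{D_1}-\sqrt{D_2}|<\sqrt L.
\]
The difference within either pair of square roots is therefore less than the sum of the other pair. This says that the four numbers form a quadrilateral.
\end{proof}

\begin{proof}[Conclusion of the proof of Theorem \ref{thm1}]
We check (\ref{key}), recalling that $a,d\ge\beta\gamma$.

Under (\ref{cond1}), take $\tau=\mu$, so that $\sigma=(2-\alpha)\mu+\alpha\delta>\mu$. The first term of the maximum gives $b>0$, and then $ab+\mu\sigma>\mu^2$.

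Under (\ref{cond2}), take $\tau=0$, so that $\sigma=\alpha(\delta-\mu)$. The first term of the maximum puts $\beta\gamma$ above the larger root of $z^2-(\alpha\mu-\delta)z-\alpha\mu^2$, so $\beta\gamma b>\alpha\mu^2$. Hence $b>0$ and $ab>\alpha\mu^2\ge-\mu\sigma$.

In both cases the second term of the maximum gives $k\sigma<\mu(\beta\gamma)^2\le\mu ad$. Lemmas \ref{lem2} and \ref{lem1} now provide a CQLF.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{proof2}

Condition (\ref{cond3}) says that $b>0$, and that either $|d-b|<4a$ or $k|d-b|<\mu ad$.

In the first case take $\nu=\mu$ in Lemma \ref{lem1}. The four square roots are $\sqrt a,\sqrt a,\sqrt b,\sqrt d$. They form a quadrilateral because $|\sqrt d-\sqrt b|\le\sqrt{|d-b|}<2\sqrt a$.

In the second case take $\tau=(d-b)^+$ in Lemma \ref{lem2}, so that $\sigma=|d-b|$. Since $\tau\le\sigma$ and $\tau\le\mu$, we have $\mu\sigma\ge\tau^2$, and (\ref{key}) holds.

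For the last assertion, assume (\ref{cond1}) or (\ref{cond2}). At the end of section \ref{proof1} we showed that $b>0$ and $k\sigma<\mu ad$, for the value of $\sigma$ chosen there. This value is at least $|d-b|$ under (\ref{cond1}), and also under (\ref{cond2}) if $\delta\ge\mu$. If (\ref{cond2}) holds and $\delta<\mu$, then $\beta\gamma>\alpha\mu$, since otherwise $b\le\delta$ and $\beta\gamma b\le\alpha\mu^2$. So in this case $|d-b|\le\alpha\mu<a$. \qed

\section{Numerical example}\label{example}

\begin{exmp}
Take the parameters of \cite[Example 1]{NS2}:
\[
\alpha=0.5,\quad\beta=3,\quad\mu=2,\quad\gamma=1,\quad\epsilon=1.5,\quad\delta=1,\quad\theta=0.1.
\]
Then $k=4.5$, $a=3.1$, $b=3$ and $d=3.5$. With $\nu=2$, $\ell=1$ and $\eta=1/3$, formula (\ref{V}) becomes
\[
V=y^2-(x+y)y+2(x+y)^2+\tfrac56(v-y)^2.
\]
In terms of $p=3(x+y)$ and $s=v-y$,
\[
-3V'=\begin{cases}
14.1\,y^2+10s^2+p^2-6ys+ps-3.1\,py&\text{in mode 1},\\
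13.5\,y^2+10s^2+p^2-ys+ps-3py&\text{in mode 2}.
\end{cases}
\]
Both forms are positive definite, since $6|ys|\le3y^2+3s^2$, $|ps|\le p^2/4+s^2$ and $3.1|py|\le p^2/2+5y^2$.
\end{exmp}

\section{Discussion and further work}\label{discussion}

The two stability conditions of Nguyen and Stolyar come from the values $\tau=\mu$ and $\tau=0$ in a single family of Lyapunov functions. We do not claim that the weaker condition (\ref{cond3}) is necessary, either for stability or for the existence of a CQLF.

All our results concern the system (\ref{system}), which has no boundary. It is conjectured in \cite{NS2} that local stability implies convergence of the reflected fluid limits as well, and we have not addressed this conjecture. The reflection acts only on the coordinate $p$, so its effect on the explicit function (\ref{V}) can be computed directly. This may be a useful starting point.

\end{document}
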